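\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\title{Gradient Signs Under Skewed Noise:\\ Two Dimensions Are Easier Than One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\mathrm{O}}
\newcommand{\tO}{\tilde{\mathrm{O}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.93\textwidth}#1\end{minipage}}\end{center}}

\begin{document}
\maketitle

\begin{abstract}
Noisy gradient signs are known to suffice for stochastic convex optimization when the noise has median zero, since every line search is then a one-dimensional active learning problem. An unbiased gradient estimate, however, only promises noise of mean zero. We ask what its signs are worth when the noise distribution is unknown and skewed. In one dimension, no number of them determines the minimizer. We show that interaction between coordinates changes this. If each coordinate of a strongly convex and smooth function has a mixed partial derivative of size at least $\gamma$ with some other coordinate, then $T$ signs achieve error $\tO(d^2/T)$, the rate available from real-valued noisy partial derivatives. This holds for a nonparametric class of noise distributions that includes all log-concave ones, with no dithering, batching or error feedback at the oracle. Our constant is exponential in a power of $1/\gamma$, and we prove that a factor $e^{\Omega(1/\gamma)}$ is unavoidable. The constant becomes polynomial when the Hessian is Lipschitz.
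\end{abstract}

\section{Introduction}

Ramdas and Singh \cite{RS} showed that a smooth, strongly convex function can be minimized at the rate $\tO(1/T)$ from noisy signs of its partial derivatives. Their algorithm reduces the $d$-dimensional problem to one-dimensional active learning: along each line, it looks for the point where the two signs are equally likely. The sign of an unbiased gradient estimate behaves this way only if the median of the noise coincides with its mean. Otherwise the derivative vanishes where a $+$ has some other, unknown, probability.

It is now well known that skewed noise defeats sign methods \cite{KRSJ}. Convergence results either assume that each sign is more often right than wrong \cite{BWAA,SR}, or act on the real-valued estimate before its sign is taken, by averaging a large batch \cite{BWAA}, feeding back errors \cite{KRSJ} or adding a dither \cite{YPLZZ}. Likewise, nonparametric one-bit mean estimation lets the learner choose the quantizer \cite{LS}. We know of no consistent method for a learner who only chooses the query point and receives the raw sign.

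Here we ask whether such a method can exist. In one dimension it cannot, so no argument that treats each line as a separate learning problem will work. But the labels of two coordinates come from a single function, whose mixed partial derivatives agree. We show that this constraint determines the shape of the noise, and that it can be exploited without losing the $\tO(1/T)$ rate.

\subsection{Setup of Optimization from Signs of Unbiased Gradients}

The unknown function $f:\R^d\to\R$ is twice continuously differentiable, with $\lambda I\preceq\nabla^2f\preceq HI$ and a minimizer satisfying $\|x^*\|\le R$. On a query $(x,j)\in\R^d\times\{1,\dots,d\}$, the oracle draws a fresh copy of a random variable $\xi_j$ and returns only
$$\mathrm{sign}\big(\partial_jf(x)-\xi_j\big).$$
The distribution function $\Psi_j$ of $\xi_j$ is unknown and does not depend on $x$. The probability of a $+$ is
$$\eta_j(x)=\Psi_j\big(\partial_jf(x)\big).$$
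This is the additive noise model of \cite[Section 2.2]{RS}, without the requirement $\Psi_j(0)=1/2$. An algorithm makes at most $T$ sequential queries and returns a point $\hat x$. Its error is $\E f(\hat x)-f(x^*)$.

\subsection{Noise and Interaction Conditions}

\noindent\textbf{Assumption N.} For every $j$, $\E\xi_j=0$, and $\xi_j$ has a density satisfying $\mu\Psi_j(1-\Psi_j)\le\Psi_j'\le M$ almost everywhere.

\medskip
\noindent For suitable $\mu,M>0$, this covers any centered density that is bounded above and below on an interval and vanishes elsewhere. It also covers any centered log-concave density (exponential, Gumbel, Gaussian), for which $\Psi'\circ\Psi^{-1}$ is concave.

\medskip
\noindent\textbf{Assumption I.} For every $j$ there is a known partner $i\ne j$ such that $|\partial_i\partial_jf|\ge\gamma$ on the plane spanned by $e_i$ and $e_j$, where $0<\gamma\le1$.

\medskip
\noindent For example, a ridge regression objective satisfies Assumption I for some $\gamma$ if each feature comes with another to which it is not orthogonal. If all the $\Psi_j$ are known to be equal, one interacting pair will be enough.

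Throughout, $C,c>0$ depend only on $\lambda,H,R,\mu,M$, and $q$ is an absolute constant. All three may change from line to line. We write $\poly(y)$ for $Cy^q$. The parameters are treated as known until the end of Section \ref{sec:analysis}.

\subsection{Summary of Contributions}

\begin{itemize}
\item We give an exact formula that locates the zero of a partial derivative using only the level curves of two label probabilities (Lemma \ref{formula}). No such formula exists in one dimension (Lemma \ref{oneD}).
\item Under Assumptions N and I, we achieve error $\exp(C\gamma^{-6})\,d^2(\log T)^q/T$. No modulus of continuity is needed for the Hessian or the noise density. For a Lipschitz Hessian, the constant is polynomial in $1/\gamma$ (Theorem \ref{upper}).
\item We prove that, for large $T$, every algorithm has worst-case error at least $e^{\Omega(1/\gamma)}/T$, already for $d=2$ (Theorem \ref{lower}).
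\end{itemize}

\section{Preliminary Insights}

It is convenient to measure probabilities by their log-odds, which we call \emph{levels}. Let
$$\ell(s)=\frac1{1+e^{-s}},\qquad U_j(s)=\Psi_j^{-1}(\ell(s)),$$
so that $\eta_j(x)=\ell(s)$ exactly when $\partial_jf(x)=U_j(s)$. By Assumption N, $U_j$ is Lipschitz, with
\begin{equation}\label{U}
\ell'/M\le U_j'\le1/\mu\quad\mbox{a.e.},\qquad \int U_j\,d\ell=0 .
\end{equation}
The unknown that matters is the level $s_j^*$ at which $U_j(s_j^*)=0$. It satisfies $|s_j^*|\le S_0:=\log(8M/\mu)$. Indeed, the density bound gives $\E(\xi_j)_+=\frac12\E|\xi_j|\ge\frac1{8M}$, while (\ref{U}) gives $\E(\xi_j)_+\le\frac1\mu\int_{s_j^*}^\infty(1-\ell)\le e^{-s_j^*}/\mu$, and the other side is symmetric. In particular, $|U_j(s)|\le C(1+|s|)$.

\subsection{The One-Dimensional Obstruction}

A mean restriction is known to be a weak source of identification in binary response models \cite{M}. In our setting, the reason is that the derivative and the noise can be warped together. Let $\xi$ have the logistic distribution function $\ell$, and put
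\begin{equation}\label{warp}
\omega(u)=\cos u-\pi/\sinh\pi,\qquad\mbox{so that}\quad \E\,\omega(\xi)=0,\quad\omega(0)>0.7 .
\end{equation}

\begin{lemma}\label{oneD}
Let $d=1$ and $(\lambda,H,R,\mu,M)=(\frac12,2,1,\frac12,1)$. For every $T$, every algorithm has error at least $1/300$ on some instance satisfying Assumption N.
\end{lemma}

\begin{proof}
Let $\tau(u)=u+\omega(u)/2$, so $\frac12\le\tau'\le\frac32$. Compare $f'(x)=x$ with noise $\xi$ to $\tilde f'(x)=\tau(x)$ with noise $\tau(\xi)$. Both instances are admissible, and both have $\eta=\ell$. Their minimizers are more than $1/5$ apart, so at any point the two errors sum to at least $\min_x\{x^2/2+(x-1/5)^2/4\}=1/150$.
\end{proof}

Adding a fixed function of further variables gives the same obstruction in any dimension, so some interaction condition is necessary.

\subsection{The Two-Dimensional Argument}

With two coordinates, a warped gradient is usually no longer a gradient. Allen and Rehbeck \cite{AR} used the symmetry of cross-derivatives in this way to identify utility indices in econometrics, and the next lemma adapts their idea.

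\begin{lemma}\label{ident}
Suppose two instances $f,\tilde f$, with centered noise densities that are positive and continuous, have the same $\eta_i$ and $\eta_j$, where $i\neq j$. If $\partial_i\partial_jf\ne0$ on a dense set, then $\partial_j\tilde f$ is a positive multiple of $\partial_jf$.
\end{lemma}

\begin{proof}
We have $\partial_j\tilde f=\tau_j(\partial_jf)$ for the increasing $C^1$ map $\tau_j=\tilde\Psi_j^{-1}\circ\Psi_j$, and likewise for $i$. Symmetry of $\nabla^2\tilde f$ gives $\big(\tau_j'(\partial_jf)-\tau_i'(\partial_if)\big)\partial_i\partial_jf=0$. By continuity, the first factor vanishes everywhere. Since $\nabla f$ maps onto $\R^d$, $\tau_j'$ is constant. Finally, $\tau_j$ maps one centered distribution to another, so $\tau_j(0)=0$.
\end{proof}

This argument gives no rate. It differentiates the label probabilities, and their derivatives cannot be estimated uniformly over our class. Section \ref{sec:level} replaces it by an integral identity.

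\subsection{Coordinate Descent at Prescribed Levels}

Our only access to the oracle will be through the coordinate descent scheme of \cite{RS}, with the target probability $1/2$ replaced by $\ell(s_j)$. We include a proof because we need the dependence on the levels. Let $\phi$ be the restriction of $f$ to an $n$-dimensional coordinate subspace. For $s\in\R^n$, let $x(s)$ be the unique point of that subspace with $\partial_j\phi=U_j(s_j)$ for all its coordinates $j$.

\begin{lemma}\label{cd}
If $\|s\|_\infty\le S$ and $\epsilon\le1/2$, then $Cn(1+S)e^{2S}\epsilon^{-2}\log^3(n/\epsilon)$ queries suffice to find $\hat x$ with $\E\|\hat x-x(s)\|^2\le Cn\epsilon^2$.
\end{lemma}

\begin{proof}
Let $\Phi(x)$ be $\phi(x)-\sum_jU_j(s_j)x_j$ minus its minimum, which is attained at $x(s)$. Then $\Phi(0)\le D:=Cn(1+S)^2$. Start at $0$ and run $E=\lceil(nH/\lambda)\log(D/\epsilon^2)\rceil$ epochs. In each, pick $j$ uniformly, and bisect the interval of radius $W=C\sqrt{D+E}$ around the current $x_j$ down to length $\epsilon$. At each midpoint draw $N$ labels, and keep the left half if the frequency of $+$ exceeds $\ell(s_j)$, and the right half otherwise. Then move $x_j$ into the final interval.

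Call a decision bad if $|\partial_j\Phi|\ge\epsilon$ at the midpoint and the wrong half is kept. At such a point $|\eta_j-\ell(s_j)|\ge c\epsilon e^{-S}$ by (\ref{U}). By Hoeffding's inequality, a decision is bad with probability at most $\exp(-cN\epsilon^2e^{-2S})$.

Consider an epoch without bad decisions whose initial interval contains the line minimum. The final interval has $\partial_j\Phi\le\epsilon$ at its left end and $\partial_j\Phi\ge-\epsilon$ at its right end. Hence $|\partial_j\Phi|\le(1+H)\epsilon$ on it, and the epoch ends within $C\epsilon^2$ of the minimum value on the line. By induction, until the first bad decision we have $\Phi\le D+CE$, and the radius $W$ is large enough.

The line minimum is at most $\Phi-(\partial_j\Phi)^2/(2H)$, and $\|\nabla\Phi\|^2\ge2\lambda\Phi$. So if $\Phi_e$ is the value after epoch $e$, set to zero after any bad decision, then
$$\E\Phi_e\le\Big(1-\frac\lambda{nH}\Big)\E\Phi_{e-1}+C\epsilon^2,$$
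and $\E\Phi_E\le Cn\epsilon^2$. On every run $\|\hat x\|\le EW$, so $\Phi(\hat x)\le\poly(n(2+S)/\epsilon)$. Taking $N=Ce^{2S}\epsilon^{-2}\log(n(2+S)/\epsilon)$ makes the runs with a bad decision contribute at most $\epsilon^2$ to $\E\Phi(\hat x)$. Strong convexity finishes the proof.
\end{proof}

\section{Learning the Level of a Zero Derivative}\label{sec:level}

Fix a coordinate and its partner, and call them $1$ and $2$. Let $\phi$ be the restriction of $f$ to their plane, and write $U=U_1$, $V=U_2$. We want a level $r$ with $U(r)\approx0$. Lemma \ref{cd} lets us locate the points
$$\big(a(s,t),b(s,t)\big):=\nabla\phi^*\big(U(s),V(t)\big),$$
at which $\eta_1=\ell(s)$ and $\eta_2=\ell(t)$. Here $\phi^*$ is the convex conjugate of $\phi$. We first express $U$ through $a$ and $b$, and then show how to evaluate the expression cheaply.

\subsection{An Exact Formula}

Since $\nabla^2\phi^*$ is the inverse of $\nabla^2\phi$, the functions $a,b$ are $C$-Lipschitz, $\partial_1\partial_2\phi^*$ has constant sign, and
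$$k(s,t):=\big|\partial_1\partial_2\phi^*(U(s),V(t))\big|\in[\gamma/H^2,\,1/\lambda].$$
For $s\in\R$ and $t\in[0,1]$, define
\begin{align*}
w(s)&=|a(s,1)-a(s,0)|=\int_0^1k(s,t)\,dV(t), & A(s,t)&=\frac{a(s,t)-a(s,0)}{a(s,1)-a(s,0)},\\
v(t)&=|b(1,t)-b(0,t)|=\int_0^1k(s,t)\,dU(s), & B(t,s)&=\frac{b(s,t)-b(0,t)}{b(1,t)-b(0,t)}.
\end{align*}
The same $k$ appears in both lines because the Hessian is symmetric. By (\ref{U}), $c\gamma\le v,w\le C$. For $t,t'\in[0,1]$ and $|r|\le S_0$, let
$$F(t,t')=\int_0^1A(s,t')\,d_sB(t,s),\qquad \chi_r(t)=\int_\R h_r(s)\,d_sB(t,s),\qquad h_r(s)=\frac{\ell(s)-1\{s>r\}}{w(s)}.$$
The distribution functions $F(t,\cdot)$ describe a Markov chain on $[0,1]$. Within the region where both levels lie in $[0,1]$, it slides along a level curve of $\eta_2$ to a uniformly random $x_2$, and then along a level curve of $\eta_1$ to a uniformly random $x_1$.

\begin{lemma}\label{formula}
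The chain $F$ has an invariant distribution $\nu$, and there is $Z\in(0,C]$ such that
\begin{equation}\label{key}
\int_0^1\chi_r\,d\nu=U(r)/Z\qquad\mbox{for all }|r|\le S_0 .
\end{equation}
Moreover, $F$ is $C\gamma^{-2}$-Lipschitz, each $F(t,\cdot)$ has density at least $c\gamma$, and $\chi_r$ is bounded and Lipschitz with constant $C\gamma^{-4}$.
\end{lemma}

\begin{proof}
We have $d_tA=k\,dV/w$ and $d_sB=k\,dU/v$. Put $Z=\int_0^1v\,dV$ and $d\nu=v\,dV/Z$. Averaging $d_sB(t,s)$ over $t\sim\nu$ gives the measure $w\,dU/Z$ on all of $\R$. Averaging $d_tA(s,t)$ against its restriction to $[0,1]$ gives back $\nu$, so $\nu$ is invariant. Integrating by parts on each side of $r$,
$$Z\int\chi_r\,d\nu=\int_\R\big(\ell(s)-1\{s>r\}\big)\,dU(s)=U(r)-\int U\,d\ell=U(r).$$
The last step is where we use that the noise has mean zero.

On $[0,1]^2$, $A$ and $B$ take values in $[0,1]$, so they are $C/\gamma$-Lipschitz. Also $\partial_tA\ge c\gamma$. This gives the bounds on $F$ in $t'$. The bound in $t$ follows from $F(t,t')=A(1,t')-\int_0^1B(t,s)\,d_sA(s,t')$. For general $s$, $B(\cdot,s)$ is bounded and Lipschitz with constant $C(1+|s|)\gamma^{-2}$. The function $h_r$ has a jump of size $1/w(r)$ at $r$, and elsewhere
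\begin{equation}\label{decay}
|h_r(s)|+|h_r'(s)|\le C\gamma^{-2}e^{-|s|}\quad\mbox{a.e.}
\end{equation}
The claim about $\chi_r$ now follows from $\chi_r(t)=-\int B(t,s)\,dh_r(s)$.
\end{proof}

\subsection{Low-Bias Estimation Subroutines}

Locating a single point to accuracy $\epsilon$ already uses our whole budget of $\tO(\epsilon^{-2})$ queries, and (\ref{key}) involves a continuum of points. We therefore work with crude but nearly unbiased estimates.

Call a number \emph{estimable at price $\Pi$} if, for every $\delta\le1/2$, it has an estimator with bias at most $\delta$ and variance at most $1$ that uses at most $\Pi\log^q(1/\delta)$ queries in expectation. The exponent $q$ increases when estimators are nested, which we do only a fixed number of times. An estimator of larger variance can be brought to variance $1$ by averaging, at a proportional cost.

We use randomized multilevel Monte Carlo \cite{G,RG}, which was applied to minimizers of convex functions in \cite{ACJJS}. Suppose $X_1,\dots,X_{l_*}$ satisfy $\E X_l^2\le\sigma^24^{-l}$, and that generating $X_l$ has expected cost at most $\Pi4^l$. Draw $l$ with probability $p_l\propto4^{-l}$. Then
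\begin{equation}\label{ml}
X_l/p_l\ \mbox{ has mean }\textstyle\sum_l\E X_l,\ \mbox{ second moment}\le\sigma^2l_*,\ \mbox{ and expected cost}\le4\Pi l_* .
\end{equation}

\begin{lemma}\label{points}
$A(s,t)$, $B(t,s)$ and $1/w(s)$ are estimable at price $\poly((1+|s|)/\gamma)\,e^{2|s|}$.
\end{lemma}

\begin{proof}
Each is a ratio formed from at most three points with levels bounded by $1+|s|$. In absolute value, its numerator is at most $C(1+|s|)$ and its denominator is at least $c\gamma$. After clipping, it is therefore a known function of these points that is bounded and Lipschitz with constant $L=\poly((1+|s|)/\gamma)$. Let $\theta_l$ be its value at the estimates of Lemma \ref{cd} with $\epsilon=2^{-l}$, and let $\theta_0=0$. Apply (\ref{ml}) to $X_l=\theta_l-\theta_{l-1}$, with $\sigma=CL$ and $l_*=\lceil\log_2(CL/\delta)\rceil$.
\end{proof}

To integrate against $\nu$, we need to know how much the chain can roughen a function. Suppose $F$ is $L$-Lipschitz with densities at least $\kappa$. Define the $m\times m$ stochastic matrix
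$$P(i,j)=F\big(\tfrac im,\tfrac jm\big)-F\big(\tfrac im,\tfrac{j-1}m\big).$$
For $i<m$, let
$$K(i,j)=F\big(\tfrac im,\tfrac jm\big)-F\big(\tfrac{i+1}m,\tfrac jm\big),\qquad(\Delta y)(i)=y(i+1)-y(i),$$
and let the last rows of $K$ and $\Delta$ be zero. The last column of $K$ is also zero, and summation by parts gives $\Delta P=K\Delta$. In this subsection, vectors carry the norm $\|y\|^2=\frac1m\sum_i|y(i)|^2$, and matrices the operator norm.

\begin{lemma}\label{power}
For all $m$ and $t\ge0$, we have $\|K^t\|\le\Gamma:=\exp(L^2/2\kappa^2)$. If the transition density is $L'$-Lipschitz in the starting point, one can take $\Gamma=\max(1,L')$ instead.
\end{lemma}

\begin{proof}
The first part is a classical type of estimate (cf.\ \cite{Gil}). Since $P\ge\kappa/m$ entrywise, $P$ contracts $\max y-\min y$ by $1-\kappa$. An eigenvector of $K$ with nonzero eigenvalue has the form $\Delta y$, and $K^t\Delta y=\Delta P^ty$. So all eigenvalues of $K$ have modulus at most $1-\kappa$.

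The entries of $K$ are at most $L/m$ in size, so its Frobenius norm is at most $L$. Its Schur form is thus dominated entrywise by $(1-\kappa)I+W$, where $W\ge0$ is strictly upper triangular and $\|W\|_F\le L$. Let $c_r(j)$ be the sum of squares of column $j$ of $W^r$. Cauchy--Schwarz gives $c_r(j)\le c_1(j)\sum_{i<j}c_{r-1}(i)$, whence
$$\|W^r\|_F^2\le\sum_{j_1<\dots<j_r}c_1(j_1)\cdots c_1(j_r)\le L^{2r}/r!\qquad(r\ge1).$$
Therefore
$$\|K^t\|\le\sum_{r=0}^t\binom tr(1-\kappa)^{t-r}\kappa^r\,\frac{(L/\kappa)^r}{\sqrt{r!}}\le\max_r\frac{(L/\kappa)^r}{\sqrt{r!}}\le e^{L^2/2\kappa^2}.$$
For the second part, given $z$, take partial sums to get $y$ with $Kz=K\Delta y$ and $\|y\|_\infty\le m\|z\|$. The entries of $\Delta P$ are at most $L'/m^2$ in size. For $t\ge1$, the entries of $K^tz=\Delta P\,P^{t-1}y$ are then at most $L'\|z\|$ in size.
\end{proof}

\begin{lemma}\label{integrals}
Let $\psi,G:[0,1]\to\R$ be bounded and Lipschitz with constant $L\ge1$, with values estimable at price $\Pi$.
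\begin{itemize}
\item[(i)] $\int_0^1\psi\,dG$ is estimable at price $\poly(L)\,\Pi$.
\item[(ii)] Suppose also that $F$ is $L$-Lipschitz, has densities at least $\kappa$ and values estimable at price $\Pi$, and that $\|K^t\|\le\Gamma$ for all $m,t$. Then $\int_0^1\psi\,d\nu$ is estimable at price $\poly(L\Gamma/\kappa)\,\Pi$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the transition operator of the chain. We estimate $\theta=\int\mathcal P^n\psi\,dG$. For (i), take $n=0$ and $\Gamma=\kappa=1$. For (ii), take $G(t)=t$ and $n=\lceil\kappa^{-1}\log(4L/\delta)\rceil$, so that $|\theta-\int\psi\,d\nu|\le2L(1-\kappa)^n\le\delta/2$.

\emph{Comparing two grids.} For $m=2^l$, identify $\psi$ with the column vector $(\psi(j/m))_j$, and let $g$ be the row vector of increments $G(\frac jm)-G(\frac{j-1}m)$. Put $\theta_l=gP^n\psi$. Integration by parts shows that $\mathcal P$ preserves Lipschitz functions, so these Riemann--Stieltjes sums converge to $\theta$. The first sum is $\theta_0=(G(1)-G(0))\psi(1)$, which we estimate by a product of independent estimates.

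For $l\ge1$, let $(Jy)(i)=y(2\lceil i/2\rceil)$ round to the coarser grid, and let $I_{\rm o}$ be the diagonal projection onto odd indices. Then $\theta_{l-1}=g(JP)^nJ\psi$ and $J-I=I_{\rm o}\Delta$. Telescoping and using $\Delta P=K\Delta$,
\begin{equation}\label{tele}
\theta_{l-1}-\theta_l=\sum_{t=0}^ng(JP)^t(J-I)P^{n-t}\psi=\sum_{t=0}^ng(JP)^tI_{\rm o}K^{n-t}\Delta\psi .
\end{equation}
Absorb $I_{\rm o}$ into the factor on its right. Each summand then has the form $gQ_1\cdots Q_ny$. Every nonzero entry of every factor is a difference of two values of $G$, $F$ or $\psi$ at adjacent grid points, so it has size at most $L/m$. Positive powers of the stochastic matrix $JP$ also have entries at most $L/m$. Hence every product of consecutive $Q$'s has norm at most $L\Gamma$. Each summand thus has size at most $L^3\Gamma/m$, and
\begin{equation}\label{trunc}
|\theta_l-\theta|\le(n+1)L^3\Gamma\,2^{-l}.
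\end{equation}

\emph{Estimating one summand.} Suppose for now that the value estimates are unbiased. By averaging $m^2$ estimates of each of two values, we estimate $m$ times any entry with second moment at most $L^2+2\le3L^2$. Independently for each $t$, draw $N$ independent uniform indices $j_1,\dots,j_N$, and set
$$\hat Q_t=\frac1N\sum_{i=1}^N\hat c_i\,e_{j_i}^\top,$$
where $\hat c_i$ is a fresh entrywise estimate of $m$ times column $j_i$ of $Q_t$. Then $\E\hat Q_t=Q_t$, and $\E\|(\hat Q_t-Q_t)z\|^2\le3L^2\|z\|^2/N$ for fixed $z$. Let $Y_n$ be an entrywise estimate of $my$, and let $Y_{t-1}=\hat Q_tY_t$. The terms of
$$Y_s=Q_{s+1}\cdots Q_nY_n+\sum_{t=s+1}^nQ_{s+1}\cdots Q_{t-1}(\hat Q_t-Q_t)Y_t$$
are orthogonal in expectation. So $\mathcal V=\max_s\E\|Y_s\|^2$ satisfies $\mathcal V\le L^2\Gamma^2(3L^2+3nL^2\mathcal V/N)$, and $N=\lceil6(n+1)L^4\Gamma^2\rceil$ gives $\mathcal V\le6L^4\Gamma^2$.

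Draw a uniform index $i$, and return $Y_0(i)/m$ times an independent estimate of $mg(i)$. This has mean $gQ_1\cdots Q_ny$ and second moment at most $18L^6\Gamma^2/m^2$. To compute it, we need only row $i$ of $\hat Q_1$, the rows of $\hat Q_2$ indexed by the columns sampled for $\hat Q_1$, and so on. Thus we only generate $\bO((n+1)N^2)$ entries, however large $m$ is.

\emph{Summing over grids.} By (\ref{tele}), we have an unbiased estimate $X_l$ of $\theta_l-\theta_{l-1}$. It has second moment $\poly((n+1)L\Gamma)\,4^{-l}$ and uses $\poly((n+1)L\Gamma)\,4^l$ value estimates. Apply (\ref{ml}), with the least $l_*$ that makes (\ref{trunc}) at most $\delta/4$.

\emph{Bias of the value estimates.} If these have bias at most $\delta'\le1/(2m)$, the estimator is exactly unbiased for the same product with each entry replaced by the mean of its estimate. This moves each of $mg$, $Q_t$ and $my$ by at most $2m\delta'$ in norm. It therefore moves any product of consecutive factors by at most $2m\delta'(n+2)(2L)^{n+1}$. Choose $\delta'$ to make this quantity $\delta/(8(n+1)l_*)$ at $m=2^{l_*}$. The second moment bounds then hold with $2L$ in place of $L$, including in the choice of $N$, and the total added bias is at most $\delta/4$. Since $\log(1/\delta')\le\poly(L\Gamma/\kappa)\log(1/\delta)$, the price is as claimed.
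\end{proof}

\subsection{The Level Learner}

By Lemmas \ref{formula} and \ref{power}, we can always take $\Gamma=\exp(C\gamma^{-6})$. If $\nabla^2f$ is $\Lambda$-Lipschitz, then $k$ is $C\Lambda$-Lipschitz. The transition density
$$V'(t')\int_0^1\frac{k(s,t')\,k(s,t)}{w(s)\,v(t)}\,dU(s)$$
is then Lipschitz in $t$, and we can take $\Gamma=\poly((1+\Lambda)/\gamma)$.

\algbox{\textbf{Algorithm 1: Level Learner}\\[1mm]
\textbf{Input:} a coordinate, its partner, accuracy $\epsilon\le1/2$\\
\textbf{Black Box:} an estimator of $\int\chi_r\,d\nu$ with bias at most $\epsilon/2$ and variance at most $1$\\[1mm]
Start from $[-S_0,S_0]$. While the interval is longer than $\epsilon$:
\begin{enumerate}\itemsep0pt
\item At its midpoint $r$, form $C\log(1/\epsilon)$ independent averages, each of $\lceil16/\epsilon^2\rceil$ runs of the black box. Abort an average, recording $0$, if it needs more than $16$ times the bound on its expected number of queries.
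\item Keep the left half if the median of the averages is positive, and the right half otherwise.
\end{enumerate}
\textbf{Output:} the final midpoint $\hat r$}

\begin{theorem}\label{level}
Algorithm 1 can be implemented with at most $\poly(\Gamma/\gamma)\,\epsilon^{-2}\log^q(1/\epsilon)$ queries, and its output satisfies $\E\,U(\hat r)^2\le C\epsilon^2$.
\end{theorem}

\begin{proof}
We first build the black box. Lemmas \ref{points} and \ref{integrals}(i) show that the values of $F$ are estimable at price $\poly(1/\gamma)$. The function $\chi_r$ involves extreme levels, which are expensive to locate, but their weight is just small enough to compensate. Write
$$\chi_r(t)=\sum_{i\in\mathbb Z}e^{-|i|}I_i,\qquad I_i=\int_{r+i}^{r+i+1}e^{|i|}h_r(s)\,d_sB(t,s).$$
By (\ref{decay}), each integrand is bounded and Lipschitz with constant $C\gamma^{-2}$ on the interior of its interval. It equals $1/w$ times a known bounded function. Also, $B(t,\cdot)$ is $C/\gamma$-Lipschitz and vanishes at $0$. Thus $|I_i|\le\poly(1/\gamma)$, and the same two lemmas give an estimate $\hat I_i$ at price $\poly((1+|i|)/\gamma)\,e^{2|i|}$.

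Restrict to $|i|\le i_*=C\log(1/(\gamma\delta))$, which changes the sum by at most $\delta/2$. Draw $i$ with probability $p_i\propto e^{-2|i|}$, and return $e^{-|i|}\hat I_i/p_i$, where $\hat I_i$ has bias at most $\delta/6$. The total bias is at most $\delta$, and both the second moment and the expected cost are $\poly(i_*/\gamma)$. So $\chi_r(t)$ is estimable at price $\poly(1/\gamma)$. Lemma \ref{integrals}(ii) now provides the black box at price $\poly(\Gamma/\gamma)$, which proves the query bound.

By (\ref{key}) and the inequalities of Chebyshev and Markov, each recorded average is within $\epsilon$ of $U(r)/Z$ with probability at least $1-\frac14-\frac1{16}$. Hence, with probability at least $1-\epsilon^2$, all the medians have this accuracy. In that event the final interval $[r_-,r_+]$ has $U(r_-)\le Z\epsilon$ and $U(r_+)\ge-Z\epsilon$, so $|U(\hat r)|\le(Z+1/\mu)\epsilon$. In any event $|U(\hat r)|\le C$.
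\end{proof}

\section{Calibrated Stochastic-Sign Coordinate Descent}

The full algorithm learns a level for each coordinate, and then descends towards those levels.

\algbox{\textbf{Algorithm 2: Calibrated Stochastic-Sign Coordinate Descent}\\[1mm]
\textbf{Input:} accuracy $\epsilon\le1/2$
\begin{enumerate}\itemsep0pt
\item For each $j$, run Algorithm 1 on $j$ and its partner to get $\hat r_j$.
\item Run the coordinate descent of Lemma \ref{cd} on $\R^d$, at levels $\hat r=(\hat r_1,\dots,\hat r_d)$ and with accuracy $\epsilon$.
\end{enumerate}
\textbf{Output:} its final point $\hat x$}

\subsection{Analysis of Algorithm 2}\label{sec:analysis}

The gradient of $f$ at $x(\hat r)$ has coordinates $U_j(\hat r_j)$. By strong convexity and Theorem \ref{level},
$$\E\|x(\hat r)-x^*\|^2\le\lambda^{-2}\sum_j\E\,U_j(\hat r_j)^2\le Cd\epsilon^2 .$$
Lemma \ref{cd} with $S=S_0$ gives $\E\|\hat x-x(\hat r)\|^2\le Cd\epsilon^2$. By smoothness, the error is at most $Cd\epsilon^2$. The number of queries is at most $\poly(\Gamma/\gamma)\,d\epsilon^{-2}\log^q(d/\epsilon)$, so a budget $T\ge2$ allows $\epsilon^2=\poly(\Gamma/\gamma)\,d(\log T)^q/T$. If this exceeds $1/4$, we output $0$, whose error is at most $HR^2/2\le Cd\epsilon^2$. We have proved the following.

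\begin{theorem}\label{upper}
Under Assumptions N and I, $T\ge2$ signs suffice to find $\hat x$ with
$$\E f(\hat x)-f(x^*)\le\exp(C\gamma^{-6})\,\frac{d^2(\log T)^q}T .$$
If $\nabla^2f$ is $\Lambda$-Lipschitz, the factor $\exp(C\gamma^{-6})$ can be replaced by $\poly((1+\Lambda)/\gamma)$.
\end{theorem}

For comparison, $d^2/T$ is the rate for real-valued partial derivatives with Gaussian noise, even for a quadratic with known Hessian: one must then estimate $d$ means from $T$ scalar observations.

The parameters need not be known. Run the algorithm as if $\lambda,\mu,\gamma\ge1/b_T$ and $H,R,M\le b_T$, where $b_T\to\infty$ so slowly that the constant in Theorem \ref{upper} is eventually at most $\log T$. This achieves $\tO(d^2/T)$ on every admissible instance for all large $T$.

\subsection{The Price of Weak Interaction}

By Lemma \ref{oneD}, the constant must blow up as $\gamma\to0$. One might expect it to grow like $\gamma^{-2}$, with the exponential in Lemma \ref{power} an artifact of the proof. This is not so.

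\begin{theorem}\label{lower}
Let $d=2$, $(\lambda,H,R,\mu,M)=(\frac12,2,1,\frac12,1)$, $\gamma\le1/128$ and $T\ge\exp(C\gamma^{-2})$. For every algorithm there is an instance satisfying Assumptions N and I on which
$$\E f(\hat x)-f(x^*)\ge\frac{e^{1/(100\gamma)}}{25\,T}.$$
\end{theorem}

At the smallest permitted $T$, $\log T$ is polynomial in $1/\gamma$. So the exponential factor cannot be traded for logarithms in Theorem \ref{upper}.

\begin{proof}
We look for a warp that moves the minimizer, as in Lemma \ref{oneD}, and that takes a gradient to something exponentially close to a gradient. In the spirit of Nash's corrugations \cite{N}, we repeatedly cancel the defect by faster oscillations. Each round halves the defect and uses up $\bO(\gamma)$ of the available curvature, so we can afford $n=\lfloor1/(128\gamma)\rfloor$ rounds. In this proof all constants are absolute, and $\xi$ is logistic.

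\begin{lemma}\label{corr}
There are smooth functions $g,G:\R^2\to\R$ and vector fields $\Omega(u)=(\omega_1(u_1),\omega_2(u_2))$ and $\zeta(u)$ such that:
\begin{itemize}\itemsep0pt
\item[(a)] $\frac23I\preceq\nabla^2g\preceq\frac43I$, $\ 2\gamma\le\partial_1\partial_2g\le6\gamma$, and $\|\nabla g(0)\|\le\frac12$;
\item[(b)] $\E\,\omega_j(\xi)=0$, $\ |\omega_j|\le2$, and $\omega_1(0)>0.7$;
\item[(c)] $(\nabla^2g)\,\Omega=\nabla G+\zeta$, with $|\zeta_j|\le4\gamma2^{-n}$;
\item[(d)] the entries of $\nabla^2g$, $\Omega$ and $\zeta$ are trigonometric polynomials of degree $\exp(\bO(\gamma^{-2}))$.
\end{itemize}
\end{lemma}

\begin{proof}
Start with $g=\frac12\|u\|^2+4\gamma u_1u_2$, with $\omega_1=\omega$ from (\ref{warp}), and with $\omega_2=0$. Then $(\nabla^2g)\Omega$ is a gradient plus $\zeta=(0,4\gamma\cos u_1)$.

Suppose that after $i<n$ rounds, (a) and (b) hold, $|\zeta_j|\le\rho:=4\gamma2^{-i}$, and the polynomials in (d) have degree at most $D$ in each variable. Put $\alpha=\rho/(16\gamma)=2^{-i-2}$ and $\beta_j=-2\zeta_j/\alpha$, so $|\beta_j|\le32\gamma$. For $N=\lceil CD2^n/\gamma\rceil$, define
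$$g^+=g-N^{-2}\sum_{j=1}^2\beta_j(u)\sin(Nu_j),\qquad\omega_j^+=\omega_j+\alpha\sin(Nu_j).$$
Bernstein's inequality states that $\|\partial_jp\|_\infty\le D\|p\|_\infty$ for a trigonometric polynomial $p$ of degree $D$. It gives
$$\nabla g^+=\nabla g+\bO(D/N),\qquad\nabla^2g^+=\nabla^2g+\mathrm{diag}\big(\beta_j\sin(Nu_j)\big)+\bO(D/N).$$
Hence the $j$-th component of $(\nabla^2g^+)\Omega^+-(\nabla^2g)\Omega$ is
$$(\beta_j\omega_j+\alpha\,\partial_j^2g)\sin(Nu_j)-\frac{\alpha\beta_j}2\cos(2Nu_j)+\frac{\alpha\beta_j}2+\alpha\,(\partial_1\partial_2g)\sin(Nu_{3-j})+\bO(D/N).$$
If $p$ is bounded and has degree at most $2D$, the field $p\sin(Nu_j)e_j$ differs by $\bO(D/N)$ from the gradient of $-p\cos(Nu_j)/N$. This disposes of the first term, and the second is treated in the same way. The third term is $-\zeta_j$, and cancels the old defect. The new defect is the fourth term plus $\bO(D/N)$, so its size is at most $6\gamma\alpha+\bO(D/N)=\frac38\rho+\bO(D/N)\le\rho/2$. All new polynomials have degree at most $3N$.

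Over at most $n$ rounds, the diagonal of $\nabla^2g$ moves by at most $32\gamma n\le\frac14$, apart from the $\bO(D/N)$ terms. For large $C$, those terms total at most $\gamma$ in norm. This preserves (a). The added sines are odd, and their amplitudes sum to at most $\frac12$, which preserves (b). The final degree is at most $(C2^n/\gamma)^n$, which gives (d).
\end{proof}

Let $f=g^*$, with logistic noise in both coordinates. By (a), $\frac34I\preceq\nabla^2f\preceq\frac32I$, $|\partial_1\partial_2f|\ge\frac98\gamma$, and $x^*=\nabla g(0)$ has norm at most $\frac12$. Let $h=G\circ\nabla f$. Writing $u=\nabla f(x)$, (c) gives
\begin{equation}\label{almost}
\nabla h(x)=\Omega(u)-\nabla^2g(u)^{-1}\zeta(u),\qquad\mbox{so}\quad\|\nabla h(x)-\Omega(u)\|\le\sigma:=9\gamma2^{-n}.
\end{equation}
With $\epsilon=1/(\sigma\sqrt T)$, the second instance is
$$\tilde f=f+\epsilon h,\qquad\tilde\xi_j=\tau_j(\xi),\qquad\tau_j(y)=y+\epsilon\omega_j(y).$$
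Its noise is centered, by (b). By (d), (\ref{almost}) and Bernstein's inequality, $\nabla h$, $\nabla^2h$ and $\omega_j'$ are bounded by $\exp(\bO(\gamma^{-2}))$. So for $T\ge\exp(C\gamma^{-2})$, we have $\frac12\le\tau_j'\le2$ and both instances are admissible.

At a query $(x,j)$, the log-odds of a $+$ are $u_j=\tau_j^{-1}(u_j+\epsilon\omega_j(u_j))$ in the first instance, and $\tau_j^{-1}(u_j+\epsilon\,\partial_jh(x))$ in the second. By (\ref{almost}), they differ by at most $2\epsilon\sigma$. Since $\ell'\le\frac14$, the Kullback--Leibler divergence between the two labels is at most $(2\epsilon\sigma)^2/8=1/(2T)$. By the chain rule and Pinsker's inequality, the two transcripts of any algorithm are within total variation distance $\frac12$.

On the other hand, $\partial_1\tilde f(x^*)\ge\epsilon(0.7-\sigma)\ge\epsilon/2$, so the minimizers are at least $\epsilon/4$ apart. In one of the two instances, the output is therefore at distance at least $\epsilon/8$ from the minimizer with probability at least $\frac14$. Its error is at least
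$$\frac{\epsilon^2}{1024}=\frac{4^n}{1024\cdot81\,\gamma^2\,T}\ge\frac{4^{1/(128\gamma)}}{25\,T}\ge\frac{e^{1/(100\gamma)}}{25\,T}.\qedhere$$
\end{proof}

\section{Discussion}

Our results rely on the noise distribution being the same at every query point. If it could vary freely with $x$, any label probability in $(0,1)$ would be compatible with any mean, and interaction would not help. We also allow queries far enough from $x^*$ to see the tails of the noise, on which its mean depends.

Some questions remain open. In two dimensions, we have only placed the logarithm of the optimal constant between $\gamma^{-1}$ and $\gamma^{-6}$. We have not optimized the power of $\log T$, and do not know whether one is needed; the nested estimator establishes the rate and is not meant to be practical. Lemma \ref{ident} suggests that Assumption I could be relaxed to mixed derivatives that change sign, or to unknown partners. We have also not treated the uniformly convex functions of higher order considered in \cite{RS}.

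Under median-zero noise, optimization from signs inherits its rate from one-dimensional active learning. Under mean-zero noise, the one-dimensional problem has no consistent solution, and yet the same rate is attainable once the coordinates interact.

\end{document}
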